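# EXACT ZONES OF NORMAL CONVERGENCE FOR KERNEL REGRESSION WITH STRONG MIXING FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We study the tails of the Nadaraya–Watson estimator at a point, centered at the ratio of expectations, for functional data with polynomially decreasing strong mixing coefficients. We assume a tail condition of order $p\in(2,\infty]$ on the responses, a bound on joint small ball probabilities, nondegeneracy, and a condition on either the mixing rate or the bandwidth. The tail probability is then the Gaussian tail, with a controlled relative error, plus an explicit remainder. Stationary examples attain the order of this remainder along subsequences. For small ball probabilities of order $n^{-a}$, $0<a<1$, we deduce a necessary and sufficient condition, exact to the $\log\log n$ term, for a range of deviations to be a zone of normal convergence for every process in the class.

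KEYWORDS: functional data, regression estimation, strong mixing, asymptotic normality, moderate deviations.

AMS SUBJECT CLASSIFICATION (2000): 62G08, 62G20, 60F10.

## 1. Introduction

For kernel estimation with functional regressors, the effective sample size is $N=n\phi$, where $\phi$ measures the probability of the ball on which the kernel is supported. Oliveira [12] proved the asymptotic normality of the density and regression estimators for mixing coefficients of order $k^{-\beta}$. His assumptions include a conditional Cramér condition, joint small ball probabilities of order $\phi^2$, and $n\phi^a\to\infty$ with $\beta>3a/(a-1)$ for some $a>1$. Masry [10] treated responses with $p$ moments. His covariance condition amounts to $\beta>2(p-1)/(p-2)$, and it is complemented by a condition on block sizes. Recently Schafgans, Zinde-Walsh [15] considered products of metric spaces, with $N\to\infty$ and $\beta>2p/(p-2)$. For density estimation in finite dimension, see Bosq, Merlevède, Peligrad [1] and El Machkouri [4].

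These theorems concern a fixed quantile. Small significance levels and almost complete convergence require the normal approximation to hold with small *relative* error, at quantiles that grow with $n$. For independent sums this is the classical theory surveyed in Nagaev [11]. For sums of dependent variables there are results of Ghosh, Babu [7], Wu, Zhao [16], Peligrad, Sang, Zhong, Wu [13], Chen, Shao, Wu, Xu [2] and Jirak [8]. Liu, Zhao [9] proved moderate deviation principles, on the logarithmic scale, for functional regression with independent data. Under polynomial strong mixing the usual tool is the Fuk–Nagaev inequality of Rio [14], applied to functional data in Ferraty, Vieu [6]. For bounded variables and a deviation $t$ of the sum, it has a remainder of order $nt^{-\beta-1}$. Dedecker, Gouëzel, Merlevède [3] showed that this order is attained by ordinary partial sums. For kernel sums, however, it need not even tend to zero at $t=\sqrt N$. We know of no earlier determination of the zone of normal convergence for these estimators under polynomial strong mixing.

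We allow joint small ball probabilities of order $\phi^{1+\kappa}$, $0<\kappa\le1$, and response tails of order $p\in(2,\infty]$. We suppose that $N\to\infty$, and that either $\beta>1/\kappa+p/(p-2)$ or $n\phi^{\kappa(\beta+1)}$ is bounded by a negative power of $N$. Let $T_n$ be the regression estimator, centered at the ratio of expectations and standardized, and let $\bar\Phi$ be the standard Gaussian tail. Under the assumptions of Section 2 we prove, for every $A>0$ and uniformly in $0\le z\le\sqrt N$, that

$$\mathrm P(T_n>z)=\bar\Phi(z)\,e^{O(\varepsilon_nZ^2)}+O\big(\Lambda_n(Z\sqrt N)+N^{-A}\big),\qquad Z=\max(1,z).\tag{1}$$

Here $\varepsilon_n=\phi^{\gamma_0}+N^{-\gamma_0}$ for some $\gamma_0>0$, and

$$\Lambda_n(t)=n\min\left\{\Big(\frac{\phi}{t^p}\Big)^{\frac{\beta+1}{\beta+p}},\ \Big(\frac{\phi^{1+\kappa}}{t^2}\Big)^{\frac{\beta+1}{\beta+2}}\right\}+\frac N{t^p}.\tag{2}$$

For $p=\infty$ the first entry of the minimum is $t^{-\beta-1}$ and the last term is omitted. The second entry comes from the joint small ball condition. It is the reason why (1) covers every $\beta>0$ at suitable bandwidths.

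The order of $\Lambda_n$ cannot be reduced in this class of processes (Theorem 4.8). This identifies the zone of normal convergence (Theorem 4.9). For example, take bounded responses, $\kappa=1$, $\beta=3$ and $\phi\asymp n^{-1/5}$. Then $\mathrm P(T_n>z)/\bar\Phi(z)\to1$ uniformly on $[0,z_n]$, for every process in the class, if and only if

$$z_n^2-\tfrac65\log n-3\log\log n\longrightarrow-\infty .$$

The mixing rate of this example is outside the range of [12]. The central limit theorem of [12] is itself recovered with $\beta>2$ and $N\to\infty$ only. We do not discuss the bias, and we do not claim that our alternative condition on $\beta$ and $\phi$ is necessary.

The deviation inequality below follows Rio's scheme of blocking, coupling and Bennett's inequality, but it clips block sums, at a block length adapted to the joint small ball condition. A second, much coarser, blocking then reduces the problem to a truncation argument of Nagaev's type, and this avoids logarithmic losses. The lower bound uses rare long runs, a familiar device in counterexamples for mixing sequences (see [3], for instance).

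## 2. Definitions and assumptions

Let $(X_i,Y_i)$, $i\ge1$, be identically distributed, with $X_i$ in a normed space $\mathbf S$ and $Y_i$ real. Stationarity is not required. Fix $x\in\mathbf S$, and let $B_h$ be the closed ball with center $x$ and radius $h$. For bandwidths $h=h_n\to0$ and a positive function $\phi$ with $\lim_{h\to0}\phi(h)=0$, write

$$K_i=K\Big(\frac{\|x-X_i\|}{h}\Big),\qquad \phi=\phi(h_n),\qquad N=n\phi .$$

The estimators are

$$\widehat f_n=\frac1N\sum_{i=1}^nK_i,\qquad \widehat g_n=\frac1N\sum_{i=1}^nY_iK_i,\qquad \widehat r_n=\frac{\widehat g_n}{\widehat f_n},$$

where a quotient with null denominator is taken to be $0$. Put

$$r_n=\frac{\mathbb E\widehat g_n}{\mathbb E\widehat f_n},\qquad v_n=\mathbb E\big[K_1^2(Y_1-r_n)^2\big],\qquad s_n^2=\frac{v_n}{n(\mathbb EK_1)^2},\qquad T_n=\frac{\widehat r_n-r_n}{s_n}.$$

The letters $c,C$ denote positive constants that may change from line to line, and estimates are stated for large $n$. Fix $\beta>0$, $\kappa\in(0,1]$ and $p\in(2,\infty]$. If $p=\infty$, read $1/p=0$ and $p/(p-2)=1$. The conditions involving $h$ are required for all small $h$.

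**(K):** $K$ is measurable, $0\le K\le M$, and $K$ vanishes outside $[0,1]$.

**(D1):** $\mathrm P(X_1\in B_h)\le C\phi(h)$ and $\mathbb EK(\|x-X_1\|/h)\ge c\phi(h)$.

**(D2):** For all $i\ne j$,
$$\mathbb E\big[(1+|Y_i|)(1+|Y_j|)\,I_{\{X_i,X_j\in B_h\}}\big]\le C\phi(h)^{1+\kappa}.$$

**(M):** If $p<\infty$, then $\mathrm P(|Y_1|>y,\ X_1\in B_h)\le C\phi(h)y^{-p}$ for $y\ge1$. If $p=\infty$, then $|Y_1|\le C$ almost surely on $\{X_1\in B_h\}$.

**(α):** The strong mixing coefficients satisfy $\alpha(k)\le Ck^{-\beta}$. Here $\alpha(k)$ is the supremum of $|\mathrm P(E\cap F)-\mathrm P(E)\mathrm P(F)|$ over all $j$, all $E$ determined by the observations up to time $j$, and all $F$ determined by those from time $j+k$ on.

**(B):** $N\to\infty$, and at least one of the following holds:

(i) $\beta>\dfrac1\kappa+\dfrac p{p-2}$;

(ii) $n\phi^{\kappa(\beta+1)}\le N^{-\varepsilon}$ for some $\varepsilon>0$.

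We call these six conditions the *basic assumptions*. For the regression estimator we add

**(V):** $v_n\ge c\phi$.

The hypotheses of Theorem 4.4 in [12], at a point where the functional density is positive, imply the basic assumptions with $\kappa=1$ and any finite $p>4$. Indeed, the Cramér condition gives **(M)**, our **(D2)** is the bound on pairs used in that proof, and $\beta>3$ gives **(B)**(i). In that setting, **(V)** means that the conditional variance at $x$ is positive.

Write $\psi=\phi^{1+\kappa}$ and define

$$\ell_1(t)=\Big(\frac{t^p}\phi\Big)^{\frac1{\beta+p}},\qquad \ell_2(t)=\Big(\frac{t^2}\psi\Big)^{\frac1{\beta+2}},\qquad \ell(t)=\max\{\ell_1(t),\ell_2(t)\},$$

with $\ell_1(t)=t$ if $p=\infty$. Then (2) reads $\Lambda_n(t)=n\ell(t)^{-\beta-1}+Nt^{-p}$. Let $\nu=\beta+2+p$ if $p<\infty$, and $\nu=\beta+2$ otherwise. Since $\phi^2\le\psi\le1$,

$$t^{\frac2{\beta+2}}\le\ell(t)\le\frac t\phi\quad(t\ge1),\qquad \Lambda_n(t)\le\Lambda_n(\lambda t)\le\lambda^{-\nu}\Lambda_n(t)\quad(0<\lambda\le1).\tag{3}$$

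We call $\zeta_i=w_n(X_i,Y_i)$, with $w_n$ measurable, *admissible* if $|\zeta_i|\le C(1+|Y_i|)I_{\{X_i\in B_h\}}$. Such variables satisfy

$$\mathbb E|\zeta_i|+\mathbb E\zeta_i^2\le C\phi,\qquad \mathbb E|\zeta_i\zeta_j|\le C\psi\quad(i\ne j).$$

Moreover, $\mathrm P(|\zeta_i|>y)\le C\phi y^{-p}$ for all $y>0$ if $p<\infty$, and $|\zeta_i|\le C$ if $p=\infty$. Examples are $K_i$, $Y_iK_i$ and $K_i(Y_i-r_n)$, since $r_n$ is bounded. For an integer interval $I\subset\{1,\dots,n\}$ with $|I|$ elements, put

$$S(I)=\sum_{i\in I}(\zeta_i-\mathbb E\zeta_i),\qquad S_n=S(\{1,\dots,n\}),\qquad v=\operatorname{Var}\zeta_1 .$$

The next two lemmas describe sums over intervals of length at most $\ell(t)$.

**Lemma 2.1.** *Under **(B)** there is $\gamma\in(0,1]$ such that*

$$\Lambda_n(\sqrt N)\le CN^{-\gamma}.\tag{4}$$

*Under the basic assumptions, $\gamma$ may be chosen so that, for admissible variables, $t\ge1$ and $|I|\le\ell(t)$,*

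$$\big|\operatorname{Var}S(I)-|I|v\big|\le C|I|\phi\,(\phi^\gamma+N^{-\gamma})\max(1,t/\sqrt N).\tag{5}$$

Proof: For real $k\ge1$ let $\rho(k)=\min\{\psi,\ \phi^{2/p}k^{-\beta(1-2/p)}\}$. Rio's covariance inequality ([14], Theorem 1.1) gives

$$|\operatorname{Cov}(\zeta_i,\zeta_{i+k})|\le4\int_0^{\alpha(k)}Q^2(u)\,du,$$

where $Q(u)\le C(\phi/u)^{1/p}$ is the upper quantile function of $|\zeta_1|$. Together with **(D2)**, this bounds the covariance by $C\rho(k)$. So the left side of (5) is at most $C|I|\sum_{k\le\ell(t)}\rho(k)$. By the definitions of $\ell_1$ and $\ell_2$,

$$t^2k^{-\beta-2}\le\psi\iff k\ge\ell_2(t),\qquad t^2k^{-\beta-2}\le\phi^{2/p}k^{-\beta(1-2/p)}\iff k\ge\ell_1(t),\tag{6}$$

with equality at the endpoints. The last term of $\Lambda_n(\sqrt N)$, when present, is $N^{1-p/2}$, so for (4) only the first term needs attention.

Suppose (i) holds. Bound $\rho(k)$ by the geometric mean of its two entries, with weight $\theta$ on $\psi$. For $\theta=(1-2/p)/(\kappa+1-2/p)$, the exponent of $\phi$ is $1$, and the exponent of $1/k$ exceeds $1$ by (i). A slightly larger $\theta$ gives $\rho(k)\le\phi^{1+\gamma}k^{-1-\gamma}$ for some $\gamma>0$, which proves (5). For $\ell=\ell(\sqrt N)$, (6) and (3) give

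$$n\ell^{-\beta-1}\le\ell\rho(\ell)/\phi\le\ell^{-\gamma}\le N^{-\gamma/(\beta+2)}.$$

Decreasing $\gamma$ proves (4).

Suppose (ii) holds. By (6), $\rho(k)\le t^2k^{-\beta-2}$ for $\ell_2(t)<k\le\ell_1(t)$. Hence

$$\sum_{k\le\ell(t)}\rho(k)\le\psi\ell_2(t)+Ct^2\ell_2(t)^{-\beta-1}\le C\psi\ell_2(t)=C\phi\Big(\frac{t^2}N\,n\phi^{\kappa(\beta+1)}\Big)^{\frac1{\beta+2}},$$

which proves (5). Finally, $n\ell_2(\sqrt N)^{-\beta-1}=(n\phi^{\kappa(\beta+1)})^{1/(\beta+2)}$, which proves (4). ■

**Lemma 2.2.** *Under the basic assumptions, for admissible variables there is $C_0$ such that, whenever $t\ge1$ and $|I|\le\ell(t)$,*

$$\mathbb E\big(|S(I)|-C_0t\big)_+^2\le Ct^2\,\frac{|I|}n\,\Lambda_n(t).$$

Proof: Put $q=|I|$, $\ell=\ell(t)$ and $W=\sum_{i\in I}|\zeta_i|$. By (3), $\mathbb EW\le Cq\phi\le Ct$. It is therefore enough to bound $\mathbb E(W-C't)_+^2$ for some constant $C'$.

Suppose $\ell=\ell_1(t)$. If $p=\infty$, then $W\le Ct$. Otherwise,

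$$\mathbb E(W-t)_+^2\le q^2\,\mathbb E(|\zeta_1|-t/q)_+^2\le Ct^2q^p\phi t^{-p}=Ct^2q^p\ell^{-\beta-p}\le Ct^2q\ell^{-\beta-1}.$$

Suppose $\ell=\ell_2(t)$. If $\max_{i\in I}|\zeta_i|\le W/2$, then $\sum_{i\in I}\zeta_i^2\le W^2/2$, so the cross products make up at least half of $W^2$. Thus, for every $u>0$,

$$W^2I_{\{W>2u\}}\le2\sum_{i\ne j}|\zeta_i\zeta_j|+4\sum_i\zeta_i^2I_{\{|\zeta_i|>u\}},$$

with indices in $I$. Take $u$ to be a large constant multiple of $t$. The first sum has expectation at most $Cq^2\psi=Ct^2q^2\ell^{-\beta-2}\le Ct^2q\ell^{-\beta-1}$. The second vanishes if $p=\infty$, and has expectation at most $Cq\phi t^{2-p}$ otherwise. ■

## 3. Asymptotics for independent summands

The result of this section will be applied to sums over long blocks. Relations such as (1) are understood as two-sided bounds, with $-C$ and $C$ as the implied constants. We often use

$$|\log\bar\Phi(w)-\log\bar\Phi(z)|\le C|w-z|(1+|w|+|z|).\tag{7}$$

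We quote Cramér's theorem for bounded summands, in a form that follows from Theorem 1 of Feller [5] and, for $w\le0$, from the Berry–Esseen inequality.

**Lemma 3.1.** *There are absolute constants $c,C$ with the following property. If $V$ is a sum of independent centered variables bounded by $\tau$, $\operatorname{Var}V=1$ and $\tau(1+|w|)^3\le c$, then*

$$\big|\mathrm P(V>w)/\bar\Phi(w)-1\big|\le C\tau(1+|w|)^3 .$$

**Theorem 3.2.** *For each $n$ let $U_1,\dots,U_k$ be independent, where $k=k_n\to\infty$. Put $\tau=k^{-1/4}$ and $U_j'=U_jI_{\{|U_j|\le\tau\}}$. Suppose that $k^{-1/5}\le\varepsilon_n\to0$ and*

$$\sum_j\mathrm P(|U_j|>\tau)=O(k^{-1}),\qquad \sum_j\mathbb EU_j'=O(\varepsilon_n),\qquad \sum_j\operatorname{Var}U_j'=1+O(\varepsilon_n).\tag{8}$$

*For each $A>0$ there is $\theta>0$ such that, uniformly in $w\ge-1$, with $W=\max(1,w)$,*

$$\mathrm P\Big(\sum_jU_j>w\Big)=\bar\Phi(w)e^{O(\varepsilon_nW^2)}+O\Big(k^{-A}+\sum_j\mathrm P(|U_j|>\theta W)\Big).$$

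Proof: Let $\Sigma=\sum U_j$, $\Sigma'=\sum U_j'$ and $w_0=4\sqrt{A\log k}$. Lemma 3.1, (7) and (8) give

$$\mathrm P(\Sigma'>w)=\bar\Phi(w)e^{O(\varepsilon_nW^2)},\qquad -2\le w\le w_0.\tag{9}$$

Let $J$ be the number of indices with $|U_j|>\tau$, and let $j_0=\lceil A\rceil$. By independence, $\mathrm P(J\ge j_0)\le(C/k)^{j_0}$. Take $\xi\in(0,1/4]$, to be fixed below, and put

$$\theta=\xi/j_0,\qquad H=k^{-A}+\sum_j\mathrm P(|U_j|>\theta W).$$

Outside an event of probability $O(H)$ we have $|\Sigma-\Sigma'|\le\xi WI_{\{J\ge1\}}$. Also, $U_j'=0$ when $|U_j|>\tau$. Therefore

$$\begin{aligned}|\mathrm P(\Sigma>w)-\mathrm P(\Sigma'>w)|&\le CH+\sum_j\mathrm P(|U_j|>\tau)\,\mathrm P(\Sigma'-U_j'>w-\xi W)\\&\le CH+Ck^{-1}\mathrm P(\Sigma'>w-\xi W-\tau).\end{aligned}\tag{10}$$

If $w\le w_0$, then by (7) and (9) the last probability is at most $\mathrm P(\Sigma'>w)e^{C(\xi+\varepsilon_n)W^2}$, with $C$ independent of $\xi$. Since $W^2\le16A\log k$, a small fixed $\xi$ makes the exponential factor at most $k^{1/2}$. The last term of (10) is then $O(k^{-1/2})\mathrm P(\Sigma'>w)$, and (9) gives the result.

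If $w>w_0$, both probabilities involving $\Sigma'$ in (10) are at most $\mathrm P(\Sigma'>w_0/2)\le k^{-2A+o(1)}$. So $\mathrm P(\Sigma>w)$ and $\bar\Phi(w)$ are both $O(H)$. ■

## 4. Strong mixing samples

We use the following coupling result. It is Lemma 5.2 of Rio [14], applied successively to $V_2,\dots,V_J$ with independent auxiliary uniform variables.

**Lemma 4.1.** *Let $I_1,\dots,I_J$ be successive intervals, with $\min I_{j+1}-\max I_j\ge d\ge1$. Let $V_j$ be a function of the observations indexed by $I_j$, with $|V_j|\le u$. On an enlarged probability space there are independent variables $V_j^*$, distributed as the $V_j$, such that*

$$\sum_j\mathbb E|V_j-V_j^*|\le C(J-1)\,u\,\alpha(d),$$

*where $C$ is an absolute constant.*

### 4.1. A deviation inequality

**Lemma 4.2.** *Suppose the basic assumptions hold and the $\zeta_i$ are admissible. Let $t\ge1$, and let $I_1,\dots,I_J$ be as in Lemma 4.1, with $|I_j|\le\ell(t)$. There are independent centered variables $G_j$, with $|G_j|\le4C_0t$, such that*

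$$\sum_j\mathbb E|S(I_j)-G_j|\le Ct\Big(\frac{\sum_j|I_j|}n\Lambda_n(t)+(J-1)d^{-\beta}\Big),\tag{11}$$

$$0\le\|S(I_j)\|_2-\|G_j\|_2\le Ct\Big(\frac{|I_j|}n\Lambda_n(t)\Big)^{1/2}.\tag{12}$$

Proof: Let $V_j$ be the projection of $S(I_j)$ onto $[-2C_0t,2C_0t]$, and let $e_j=S(I_j)-V_j$. Then $|e_j|$ is bounded both by $(|S(I_j)|-C_0t)_+$ and by $(|S(I_j)|-C_0t)_+^2/(C_0t)$. Lemma 2.2 yields

$$\mathbb Ee_j^2+t\,\mathbb E|e_j|\le Ct^2\frac{|I_j|}n\Lambda_n(t).$$

Take $G_j=V_j^*-\mathbb EV_j$. Since $\mathbb EV_j=-\mathbb Ee_j$, Lemma 4.1 gives (11). A projection is $1$-Lipschitz and so does not increase the variance. This and the triangle inequality give (12). ■

**Theorem 4.3.** *Suppose the basic assumptions hold and the $\zeta_i$ are admissible. For each $A>0$, uniformly in intervals $I\subset\{1,\dots,n\}$ and in $y\ge N^{-1/4}$,*

$$\mathrm P\big(|S(I)|>y\sqrt N\big)\le C\Big(\frac{|I|}n\,\frac{1+y}{y^2}\Big)^A+C\,\frac{|I|}n\,\Lambda_n(y\sqrt N).$$

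Proof: We may suppose $C_0\ge1$ and $A\ge1$, since the bound is only informative when the expression raised to the power $A$ is below $1$. Put $R=16C_0A$, $t=y\sqrt N/R$ and $q=\lfloor\ell(t)\rfloor$. For large $n$ we have $t\ge1$.

Cut $I$ into successive intervals of length $q$, the last possibly shorter. Apply Lemma 4.2 with $d=q$ to the odd numbered intervals, and separately to the even numbered ones. In each family $J-1\le|I|/q$, so the right side of (11) is at most $Ct(|I|/n)\Lambda_n(t)$. By Markov's inequality and (3), the approximation error exceeds $Rt/4$ with probability at most $C(|I|/n)\Lambda_n(y\sqrt N)$.

By (5) and (12), in each family $\sigma^2:=\sum_j\operatorname{Var}G_j\le C|I|\phi(1+y)$. For independent centered variables bounded by $b$, Bennett's inequality implies

$$\mathrm P\Big(\Big|\sum_jG_j\Big|>u\Big)\le2\Big(\frac{e\sigma^2}{ub}\Big)^{u/b}.$$

Take $u=Rt/4$ and $b=4C_0t$. Then $u/b=A$ and $ub\ge cy^2N$, which gives the first term of the bound. ■

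### 4.2. Asymptotic normality

Let $\gamma$ be as in Lemma 2.1, and put $\eta=\gamma/(2\beta+2\nu)$.

**Lemma 4.4.** *Suppose the basic assumptions hold and the $\zeta_i$ are admissible. Uniformly in intervals $I\subset\{1,\dots,n\}$, we may write $S(I)/\sqrt N=G+R$, where $G$ is a sum of independent centered variables bounded by $CN^{-\eta}$, and*

$$\operatorname{Var}G=\frac{|I|}n\Big(\frac v\phi+O(\phi^\gamma+N^{-\eta})\Big),\qquad \mathbb E|R|\le CN^{-\eta/2}.$$

Proof: Put $t=N^{1/2-\eta}$, $q=\lfloor\ell(t)\rfloor$ and $d=\lceil qN^{-\eta}\rceil$. By (3), $\ell(t)\ge N^\eta$, so $d\le3qN^{-\eta}$. By (3) and (4),

$$N^{\eta\beta}\Lambda_n(t)\le CN^{-\gamma/2}.\tag{13}$$

Cut $I$ alternately into large intervals of length $q$ and small intervals of length $d$. Start with a large one, and allow the last interval to be incomplete. Apply Lemma 4.2 to each of the two families. In both, $J-1\le n/q$ and the separation is at least $d$. So the errors (11) are at most $CtN^{\eta\beta}\Lambda_n(t)\le CN^{(1-\gamma)/2}$.

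The small intervals have total length at most $3|I|N^{-\eta}$. By (5) and (12), the sum of their independent approximations has variance at most $CN^{1-\eta}$. Include this sum and the approximation errors in $\sqrt N R$. Let $\sqrt N G$ be the sum of the approximations $G_j$ for the large intervals. For each of these, (5), (12) and (13) give

$$\operatorname{Var}G_j=|I_j|\big(v+O(\phi(\phi^\gamma+N^{-\gamma/4}))\big).$$

Summing, and using $\eta\le\gamma/4$, completes the proof. ■

**Corollary 4.5.** *Suppose the basic assumptions hold, and the covariance matrix of $\phi^{-1/2}(K_1,Y_1K_1)$ converges to $\Gamma$. Then*

$$\sqrt N\big(\widehat f_n-\mathbb E\widehat f_n,\ \widehat g_n-\mathbb E\widehat g_n\big)\xrightarrow{d}\mathcal N(0,\Gamma).$$

Proof: Apply Lemma 4.4 to each linear combination of $K_i$ and $Y_iK_i$, and use the Lindeberg and Cramér–Wold theorems. ■

Under a conditional Cramér condition $p$ may be taken arbitrarily large. For $\kappa=1$, Corollary 4.5 thus gives the conclusion of Theorem 4.4 in [12] whenever $\beta>2$ and $N\to\infty$. We now turn to the relative error.

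**Theorem 4.6.** *Suppose the basic assumptions hold, the $\zeta_i$ are admissible and $v\ge c\phi$. There is $\gamma_0>0$, depending only on $\beta,\kappa,p$ and the exponent in **(B)**(ii), with the following property. Put $\varepsilon_n=\phi^{\gamma_0}+N^{-\gamma_0}$. For every $A>0$, uniformly in $z\ge0$, with $Z=\max(1,z)$,*

$$\mathrm P\big(S_n>z\sqrt{nv}\big)=\bar\Phi(z)e^{O(\varepsilon_nZ^2)}+O\big(\Lambda_n(Z\sqrt N)+N^{-A}\big).$$

Proof: Write $H=\Lambda_n(Z\sqrt N)+N^{-A}$, and note that $nv\asymp N$. If $z>N^{1/8}$, the probability is $O(H)$ by Theorem 4.3, and so is $\bar\Phi(z)$. Suppose from now on that $z\le N^{1/8}$. We remove short gaps between long blocks, couple the long blocks with independent variables, and verify (8).

Let $k=\lceil N^\delta\rceil$ and $d=\lceil nk^{-2\nu-1}\rceil$. The constant $\delta\in(0,1/8)$ is chosen, independently of $A$, so small that

$$k^{2\nu+1}\le N,\qquad k^{2+(2\nu+1)\beta}\le N^{1/4},\qquad k^2\le N^{\eta/2},\qquad k^{1+\nu/4}\le N^\gamma.\tag{14}$$

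Set $\gamma_0=\min(\eta,\delta/5)$. Split $\{1,\dots,n\}$ into $k$ intervals of length $n/k+O(1)$. Let $I_j'$ consist of the last $d$ points of the $j$th interval, and let $I_j$ consist of its other points. Put $U_j=S(I_j)/\sqrt{nv}$ and $\tau=k^{-1/4}$.

*Step 1. The gaps.* We have $d/n\le2k^{-2\nu-1}$ and $\nu\ge2$. For every $A'>0$, Theorem 4.3 and (3) give

$$\mathrm P\big(|S(I_j')|>Zk^{-2}\sqrt{nv}\big)\le Ck^{-A'}+Ck^{-1}\Lambda_n(Z\sqrt N).$$

Take $A'$ large and sum over $j$. Outside an event of probability $O(H)$, the gaps contribute at most $Z/k$ to $S_n/\sqrt{nv}$.

*Step 2. Tails of the long blocks.* For $y\ge\tau$ and every $A'>0$, Theorem 4.3 gives

$$\mathrm P(|U_j|>y)\le Ck^{-A'}+Ck^{-1}\Lambda_n(y\sqrt N).$$

Using (3), (4) and (14), we obtain, for each fixed $\theta>0$,

$$\mathrm P(|U_j|>\tau)\le Ck^{-2},\qquad \sum_j\mathrm P(|U_j|>\theta Z)=O(H).\tag{15}$$

*Step 3. Coupling.* Apply Lemma 4.1 to $V_j=U_jI_{\{|U_j|\le N^{1/8}\}}$. By (15), $V_j=U_j$ for all $j$ outside an event of probability $O(H)$. By Markov's inequality and (14),

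$$\mathrm P\Big(\sum_j|V_j-V_j^*|>\frac1k\Big)\le Ck^2N^{1/8}d^{-\beta}\le CN^{3/8}n^{-\beta}.$$

This is $O(H)$, because (3) gives

$$\Lambda_n(Z\sqrt N)\ge n^{-\beta}(\sqrt N/Z)^{\beta+1}\ge N^{3/8}n^{-\beta}.$$

Combining this with Step 1,

$$\mathrm P\Big(\sum_jV_j^*>z+\frac{2Z}k\Big)-CH\le\mathrm P\big(S_n>z\sqrt{nv}\big)\le\mathrm P\Big(\sum_jV_j^*>z-\frac{2Z}k\Big)+CH.\tag{16}$$

*Step 4. Truncated moments.* The truncation of $V_j^*$ at $\tau$ has the law of $U_j'=U_jI_{\{|U_j|\le\tau\}}$. By Lemma 4.4 and (14), $U_j=G_j+R_j$, where

$$\mathbb E|R_j|\le Ck^{-2},\qquad \mathbb EG_j=0,\qquad \mathbb EG_j^2=\frac{|I_j|}n\big(1+O(\varepsilon_n)\big).$$

As $G_j$ is a sum of independent centered variables bounded by $CN^{-\eta}$,

$$\mathbb EG_j^4\le3(\mathbb EG_j^2)^2+CN^{-2\eta}\mathbb EG_j^2\le Ck^{-2}.$$

Let $\chi$ be the projection onto $[-\tau,\tau]$. Then

$$\mathbb E|U_j'-\chi(G_j)|\le\mathrm P(|U_j|>\tau)+\mathbb E|R_j|\le Ck^{-2}.$$

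Both variables are bounded by $1$, so the same estimate holds for the difference of their squares. Moreover,

$$|\mathbb E\chi(G_j)|\le\tau^{-3}\mathbb EG_j^4\le Ck^{-5/4},\qquad |\mathbb E\chi(G_j)^2-\mathbb EG_j^2|\le\tau^{-2}\mathbb EG_j^4\le Ck^{-3/2}.$$

Since $\sum_j|I_j|/n=1+O(1/k)$, these estimates and (15) verify (8) for the $V_j^*$.

Apply Theorem 3.2, with $A/\delta$ in place of $A$, to both sides of (16). Its remainder is $O(H)$ by (15). By (7), the shifts $\pm2Z/k$ are absorbed in the factor $e^{O(\varepsilon_nZ^2)}$. ■

This is the expansion for the density estimator when $\zeta_i=K_i$. The next theorem, our main result, treats the regression estimator.

**Theorem 4.7.** *Suppose the basic assumptions and **(V)** hold. For every $A>0$, expansion (1) holds uniformly in $0\le z\le\sqrt N$, both for $T_n$ and for $-T_n$. If $p=\infty$, it also holds when $s_n^2$ is replaced by*

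$$\widehat s_n^{\,2}=\frac{\sum_iK_i^2(Y_i-\widehat r_n)^2}{(\sum_iK_i)^2}.$$

Proof: Take $\zeta_i=K_i(Y_i-r_n)$, which is centered and has variance $v_n$. Put $D_n=\sum_iK_i$, so that $\mathbb ED_n\asymp N$. When $D_n>0$,

$$T_n=\frac{S_n}{\sqrt{nv_n}}\,\frac{\mathbb ED_n}{D_n}.$$

Let $H$ be as in the previous proof. Let $u=N^{-1/4}$ if $z\le N^{1/8}$, and let $u$ be a small positive constant otherwise. In both cases $u\sqrt N\ge N^{1/4}$ and $uN\ge cZ\sqrt N$. Theorem 4.3 and (3) give

$$\mathrm P(|D_n-\mathbb ED_n|>uN)=O(H).$$

Outside this event, $T_n=(1+O(u))S_n/\sqrt{nv_n}$. For $z\le N^{1/8}$, the result follows from Theorem 4.6, (3) and (7). For larger $z$,

$$\mathrm P(T_n>z)\le\mathrm P\big(S_n>z\sqrt{nv_n}/2\big)+O(H)=O(H),$$

and $\bar\Phi(z)=O(H)$ as well. Replacing $Y_i$ by $-Y_i$ gives the other tail.

If $p=\infty$, the variables $\zeta_i^2$ are admissible too. So, outside a further event of probability $O(H)$, we have $|S_n|\le uN$ and $|\sum_i\zeta_i^2-nv_n|\le uN$. It follows that $\widehat r_n-r_n=O(u)$ and $\sum_iK_i^2(Y_i-\widehat r_n)^2=nv_n(1+O(u))$. Hence $\widehat s_n/s_n=1+O(u)$, and the same argument applies. ■

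In the notation of [12], $Ns_n^2\to c_2(g_2(x)-r^2(x))/f(x)$. This is the variance given by the $\delta$-method, with centering at $r_n$. The formula printed in Theorems 3.4 and 4.5 of [12] has the division by $f(x)$ misplaced.

### 4.3. Optimality of the remainder

The distribution of the regressor and the kernel are prescribed in the following result. Only the dependence and the responses are constructed.

**Theorem 4.8.** *Let $\mu$ be a probability on $\mathbf S$ with $\mu(\{x\})=0$ and $\phi(h):=\mu(B_h)>0$ for all $h>0$. Suppose **(K)** and **(B)** hold, and that **(D1)** holds for $X_1\sim\mu$. Let $1\le z_n\le\sqrt N$, let $C_*>0$, and let $\mathcal I$ be an infinite set of positive integers. There is a strictly stationary sequence, with $X_1\sim\mu$ and $\mathbb E(Y_1|X_1)=0$, that satisfies the basic assumptions and **(V)**, and for which*

$$\mathrm P(T_n>z_n)\ge C_*\Lambda_n(z_n\sqrt N)\qquad\text{for infinitely many }n\in\mathcal I .$$

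*The constants in the assumptions may depend on $C_*$.*

Proof: In this proof $c$ is the constant of **(D1)**, so $c\le M$. Put

$$\omega=\frac c{4M},\qquad C_1=2^{\beta+6}C_*,\qquad C_2=\frac{129M^2}{c^2}.$$

*Step 1. Choice of parameters.* Let $t=z_n\sqrt N$, so that $\sqrt N\le t\le N$. After reducing $\mathcal I$, one of the following two cases holds for all $n\in\mathcal I$.

- Case 1: $n\ell(t)^{-\beta-1}\ge\Lambda_n(t)/2$. Put $L=\lceil\ell(t)\rceil$ and $\pi=C_1L^{-\beta}$.
- Case 2: $p<\infty$ and $Nt^{-p}\ge\Lambda_n(t)/2$. Put $L=1$ and $\pi=C_1\phi t^{-p}$.

In both cases let $\lambda=\min(1,t/L)$ and $y=C_2\max(1,t/L)$, so that $L\lambda y=C_2t$. By (4),

$$2^{-\beta-2}C_1\Lambda_n(t)\le n\pi/L\le C_1\Lambda_n(t)\longrightarrow0.\tag{17}$$

Also $L=o(n)$. Indeed, $\ell_2(t)\le n^{2/(\beta+2)}$, while $\ell_1(t)\le n^{p/(\beta+p)}$ if $p<\infty$ and $\ell_1(t)\le N$ if $p=\infty$. In particular $\pi\to0$.

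In Case 1, $L\ge\ell_2(t)$ gives

$$\pi(\lambda y)^2\le Ct^2L^{-\beta-2}\le C\psi.\tag{18}$$

In both cases,

$$\pi\lambda y^2=o(\phi),\qquad \pi\lambda y^p\le C\phi\ \ (p<\infty),\qquad y=C_2\ \ (p=\infty).\tag{19}$$

This is immediate in Case 2. In Case 1 with $t\le L$, we have $y=C_2$ and $\pi\lambda\le C_1\Lambda_n(t)t/n=o(\phi)$. In Case 1 with $t>L$, which requires $p<\infty$, we have $\lambda=1$, and (19) follows from (18) and $L\ge\ell_1(t)$.

Fix $h_0$ with $\phi(h_0)\le1/2$. Choose $n_1<n_2<\cdots$ in $\mathcal I$, and denote the corresponding parameters by the subscript $m$. Make the sequence so sparse that $h_{n_m}\le h_0$,

$$\phi_{m+1}<\omega\phi_m,\qquad \pi_m\le4^{-m},\qquad \pi_m\lambda_my_m^2\le\omega2^{-m}\phi_m,\qquad n_m\sum_{j>m}\pi_j\to0,\tag{20}$$

and, in Case 1, $L_{m+1}\ge2L_m$. Define $\mathcal A_0=\mathbf S\setminus B_{h_0}$ and

$$\mathcal A_m=\big\{u:\ K(\|x-u\|/h_{n_m})\ge c/2,\ \ \phi(\|x-u\|)\ge\omega\phi_m\big\}.$$

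By **(D1)**, the first condition holds on a set of measure at least $2\omega\phi_m$. The second fails on a set of measure at most $\omega\phi_m$, because $\phi$ is the distribution function of $\|x-X_1\|$. So $\mu(\mathcal A_m)\ge\omega\phi_m$. The sets $\mathcal A_0,\mathcal A_1,\dots$ are disjoint. For $m\ge1$,

$$\mathcal A_m\cap B_h\ne\emptyset\ \Longrightarrow\ \omega\phi_m\le\phi(h).\tag{21}$$

*Step 2. The process.* Independently at each $s\in\mathbb Z$, start a run of level $m$ with probability $\pi_m/L_m$, $m\ge1$, and start no run with the remaining probability. Each run receives an independent fair sign. A run of level $m$ started at $s$ covers $s,\dots,s+L_m-1$.

Almost surely, each time is covered by finitely many runs. It is governed by the one of highest level, with ties going to the latest start. It is *free* if no run covers it. Let $\pi_m'\le\pi_m$ be the probability of being governed by level $m$, and let $\pi_0'\ge1/2$ be the probability of being free.

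Given the runs, draw the observations independently as follows.

- At a time governed by a run of level $m$ and sign $\sigma$: with probability $\lambda_m$ take $X_i\sim\mu(\cdot|\mathcal A_m)$ and $Y_i=\sigma y_m$. Otherwise take $X_i\sim\mu(\cdot|\mathcal A_0)$ and $Y_i=0$.
- At a free time, take $X_i\sim\mu_0$, and let $Y_i$ be an independent fair sign.

Here $\mu_0$ is defined by

$$\pi_0'\mu_0=\mu-\sum_{m\ge1}\pi_m'\big[\lambda_m\mu(\cdot|\mathcal A_m)+(1-\lambda_m)\mu(\cdot|\mathcal A_0)\big].$$

By (20), $\mu_0$ is a probability and $\mu_0\le2\mu$. The process is strictly stationary and $X_i\sim\mu$. By symmetry, $\mathbb E(Y_i|X_i)=0$, so $r_n=0$.

*Step 3. Verification of the assumptions.* Let $h\le h_0$, and let $\sum'$ denote summation over the levels with $\omega\phi_m\le\phi(h)$. By (20), $\sum'\phi_m^s\le C\phi(h)^s$ for $s=1$ and $s=1+\kappa$. So **(M)** follows from (19) and (21).

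We have $|Y_1|\ge1$ on $\{X_1\in B_h\}$. The Cauchy–Schwarz inequality and (20) therefore give

$$c^2\phi\le v_n\le2M^2\phi .\tag{22}$$

This proves **(V)**. In Case 2 the observations are independent, so **(D2)** and **(α)** hold.

In Case 1, let $a_i$ be the conditional expectation of $(1+|Y_i|)I_{\{X_i\in B_h\}}$ given the runs. By (18) and (21), the expectation in **(D2)** is

$$\mathbb Ea_ia_j\le\mathbb Ea_1^2\le16\phi(h)^2+4\sum\nolimits'\pi_m(\lambda_my_m)^2\le C\phi(h)^{1+\kappa}.$$

To check **(α)**, delete all runs started at times $s\le0$. The resulting observations from time $k$ on are independent of the original ones up to time $0$. They can be taken equal to the original observations unless a deleted run reaches time $k$. Hence

$$\alpha(k)\le2\sum_m(L_m-k)_+\frac{\pi_m}{L_m}\le2C_1\sum_{L_m>k}L_m^{-\beta}\le Ck^{-\beta}.$$

*Step 4. The lower bound.* Take $n=n_m$, and drop the subscript $m$ from the parameters. Let $E$ be the event that exactly one run of level at least $m$ meets $[1,n]$, and that this run has level $m$, has positive sign and lies inside $[1,n]$. The expected number of runs of level at least $m$ meeting $[1,n]$ is at most $2n\pi/L+n\sum_{j>m}\pi_j\to0$. Summing over the possible starting points gives $\mathrm P(E)\ge n\pi/(4L)$ for large $m$.

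Condition on $E$ and on the starting point. Let $D'$ and $D''$ be the sums of the $K_i$ inside and outside this run. The number of visits to $\mathcal A_m$ during the run is binomial with parameters $L$ and $\lambda$. Its mean tends to infinity in Case 1, and it equals $1$ in Case 2. So $D'\ge cL\lambda/4$ with probability at least $3/4$.

Outside the run, only free times contribute, by (20) and (21). Thus $D''$ has conditional mean at most $2MN$, and $D''\le8MN$ with probability at least $3/4$. Given the runs and the regressors, the contribution of the free times to $\sum K_iY_i$ is symmetric. Consequently, with conditional probability at least $1/4$,

$$\widehat r_n\ge\frac{yD'}{D'+8MN}\ge\frac12\min\Big(y,\frac{cC_2t}{32MN}\Big)=\frac{cC_2t}{64MN}>\frac{2Mt}{cN}\ge z_ns_n .$$

The equality uses $y\ge C_2$ and $t\le N$, and the last inequality uses (22). By (17),

$$\mathrm P(T_n>z_n)\ge\frac{n\pi}{16L}\ge C_*\Lambda_n(t).\qquad■$$

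### 4.4. Zones of normal convergence and almost complete convergence

We call $[0,z_n]$ a *zone of normal convergence* if

$$\sup_{0\le z\le z_n}\Big|\frac{\mathrm P(T_n>z)}{\bar\Phi(z)}-1\Big|\longrightarrow0 .$$

**Theorem 4.9.** *Let $\mu$, $K$ and $h_n$ be as in Theorem 4.8. Suppose that $\phi\le N^{-\varepsilon}$ for some $\varepsilon>0$ and, if $p=\infty$, also that $N\ge n^\varepsilon$. Let $1\le z_n\le\sqrt N$. Then $[0,z_n]$ is a zone of normal convergence for every sequence with $X_1\sim\mu$ that satisfies the basic assumptions and **(V)**, if and only if*

$$\Lambda_n(z_n\sqrt N)=o\big(\bar\Phi(z_n)\big).\tag{23}$$

Proof: For some $A$ we have $\Lambda_n(t)\ge N^{-A}$ for all $1\le t\le N$. If $p<\infty$, this follows from the last term of (2). If $p=\infty$, it follows from $\Lambda_n(t)\ge n^{-\beta}$, a consequence of (3). So the term $N^{-A}$ may be dropped from (1).

Suppose (23) holds. Then $z_n^2=O(\log N)$, so $\varepsilon_nz_n^2\to0$. The function $z^\nu\bar\Phi(z)$ is positive on $[1,\infty)$ and eventually decreasing. By (3), for $z\le z_n$,

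$$\frac{\Lambda_n(Z\sqrt N)}{\bar\Phi(z)}\le\frac{z_n^\nu\Lambda_n(z_n\sqrt N)}{Z^\nu\bar\Phi(Z)}\le C\,\frac{\Lambda_n(z_n\sqrt N)}{\bar\Phi(z_n)}\longrightarrow0 .$$

Theorem 4.7 now gives sufficiency.

If (23) fails, then $\Lambda_n(z_n\sqrt N)\ge c\bar\Phi(z_n)$ on an infinite set of integers. Theorem 4.8, with $C_*=2/c$, gives a sequence with $\mathrm P(T_n>z_n)\ge2\bar\Phi(z_n)$ infinitely often. ■

Suppose now that $\phi\asymp n^{-a}$, $0<a<1$. Condition **(B)**(ii) becomes $a\kappa(\beta+1)>1$. Define

$$\begin{aligned}(b_0,d_0)&=\Big(\frac{(1-a)(p-2)}2,\ p\Big),\\ (b_1,d_1)&=\Big(\frac{(\beta+1)(2a+p(1-a))}{2(\beta+p)}-1,\ \frac{p(\beta+1)}{\beta+p}\Big),\\ (b_2,d_2)&=\Big(\frac{a\kappa(\beta+1)-1}{\beta+2},\ \frac{2(\beta+1)}{\beta+2}\Big),\end{aligned}$$

taking limits if $p=\infty$. Using the lexicographic order, let

$$(b,d)=\min\big\{(b_0,d_0),\ \max\{(b_1,d_1),(b_2,d_2)\}\big\}.$$

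Under **(B)** we have $b>0$, by (4).

**Corollary 4.10.** *In the setting of Theorem 4.9, with $\phi\asymp n^{-a}$ and $0<a<1$, condition (23) is equivalent to*

$$z_n^2-2b\log n-(d-1)\log\log n\longrightarrow-\infty .$$

Proof: Substitution in (2) gives

$$\Lambda_n(z\sqrt N)\asymp n^{-b_0}z^{-d_0}+\min\{n^{-b_1}z^{-d_1},\ n^{-b_2}z^{-d_2}\},$$

with the first term omitted if $p=\infty$. For $1\le z=O(\sqrt{\log n})$ this is of order $n^{-b}z^{-d}$. Also $\bar\Phi(z)\asymp z^{-1}e^{-z^2/2}$ for $z\ge1$.

Both conditions hold along subsequences with $z_n^2\le b\log n$, and both fail along subsequences with $z_n^2\ge4b\log n$. In between, $2\log z_n=\log\log n+O(1)$, and taking logarithms gives the equivalence. ■

The example in the Introduction has $(b,d)=(3/5,4)$. For an example with nonsummable mixing coefficients, take $p=\infty$, $\kappa=1$, $\beta=1/2$ and $a=9/10$. The condition is then $z_n^2-\frac7{25}\log n-\frac15\log\log n\to-\infty$.

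Exponentially small ball probabilities lead naturally to $N=n^{o(1)}$. Suppose this holds, with $N\to\infty$, $p<\infty$ and $\kappa(\beta+1)>1$. Then **(B)**(ii) holds. For $\sqrt N\le t\le N$, the first term of (2) is bounded by a negative power of $n$, so it is negligible compared with the last term. The same calculation turns (23) into

$$z_n^2-(p-2)\log N-(p-1)\log\log N\longrightarrow-\infty .$$

In this regime the examples of Theorem 4.8 are independent samples, so dependence does not reduce the guaranteed zone.

Finally, expansion (1) identifies the constant in the rate of almost complete convergence. Unlike the consistency result in Theorem 4.3 of [12], this statement uses the joint condition **(D2)**.

**Corollary 4.11.** *Suppose the basic assumptions and **(V)** hold, $\phi\asymp n^{-a}$ with $0<a<1$, and $b>1$. For any $0\le z_n\le\sqrt N$,*

$$\sum_n\mathrm P(|T_n|>z_n)<\infty\iff\sum_n\bar\Phi(z_n)<\infty .$$

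*In particular, for $u>0$, the series $\sum_n\mathrm P\big(|\widehat r_n-r_n|>s_n\sqrt{u\log n}\big)$ converges if and only if $u>2$.*

Proof: For large $A$, the remainder in (1) is $O(n^{-b})$, which is summable. For indices with $z_n\le2\sqrt{\log n}$, the factor $e^{O(\varepsilon_nZ^2)}$ tends to $1$ uniformly. For the other indices, both $\bar\Phi(z_n)$ and the main term of (1) are $O(n^{-3/2})$. ■
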